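# Projected Pólya Tree Regression: What the Angles Reveal about the Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In projected Pólya tree regression, a circular response is the direction of $BZ+\epsilon$, where the law of the bivariate error $\epsilon$ is unknown. We determine how much information the angles carry about $B$. Pairs of observations satisfy a sign equation, and triples satisfy a stochastic form of Ceva's theorem. Neither involves the error law. We prove that for bounded covariates, discrete or continuous, and under mild regularity conditions, these two families span all estimating equations. This gives the semiparametric information bound for $B/\|B\|$ and an estimator that attains it without density estimation, even when the error law is not identifiable. We also prove that the Pólya tree posterior of $B/\|B\|$ is consistent.

## 1 Introduction

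Wind directions, animal headings and times of day are often recorded together with explanatory variables. A convenient way to relate them is to write a linear regression in the plane and keep only the direction of its response. Presnell et al. (1998) developed this projected linear model with normal errors. Bayesian versions were given by Núñez-Antonio et al. (2011) and Wang and Gelfand (2013), and a Cauchy version by Tsagris and Alzeley (2023).

Nieto-Barajas and Núñez-Antonio (2019) introduced the projected Pólya tree, and closed their article by proposing a projected linear model with a bivariate Pólya tree as error law. Nieto-Barajas (2022) implemented a version of it. The proposal raises a basic question: once the length of the response is lost and the error law is free, what can still be learned about the coefficients? To our knowledge, no information bound or root-$n$ estimator has been given for this model.

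The closest statistical theory concerns binary response, which is the same model in dimension one. There the coefficients can be estimated by pairwise comparisons (Han, 1987), and the information bound (Cosslett, 1987) is attained by kernel smoothing (Klein and Spady, 1993). With finitely many covariate values, however, they are generally not identified even up to scale (Manski, 1988).

The closest analytic results come from tomography, because the density of the angle is a weighted divergent beam transform of the error density, with a source at $-Bz$. Range conditions for the unweighted transform are known for finitely many sources (Finch and Solmon, 1983) and for sources on a line (Clackdoyle, 2013). Our sign equation is a counterpart of a projection identity of Hamaker et al. (1980). Local additive relations among $K$ pencils of lines, of which there are $(K-1)(K-2)/2$, are classical in web geometry (Blaschke and Bol, 1938). The regression problem needs a global $L^2$ statement, for an arbitrary distribution of sources lying inside the support of the density.

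In this work we obtain that statement. Theorem 1 shows that two elementary equations, both consequences of the law of sines, contain all the information about $B$. Theorem 2 uses them to estimate $B/\|B\|$ efficiently at rate $\sqrt n$ when $B$ has full rank. No continuous covariate is needed. For $K$ groups in general position there are exactly $(K-1)^2$ independent estimating equations. For a single covariate, one sign per observation carries all the information.

Section 2 describes the model, and Section 3 characterises its estimating equations. Section 4 treats efficient estimation and posterior consistency. Section 5 works out examples, and Section 6 states the limits of the results.

We use the following notation. The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$. We put $u_\theta=(\cos\theta,\sin\theta)'$ and $v_\phi=(-\sin\phi,\cos\phi)'$, so that $v_\phi'u_\theta=\sin(\theta-\phi)$. Matrices of size $2\times k$ are identified with vectors of $\mathbb R^{2k}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Full rank means rank $\min(2,k)$. The second argument of a normal law is its covariance, and $\lesssim$ denotes an inequality up to a constant.

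## 2 Projected regression

**Definition 1.** Let $Z\in\mathbb R^k$ have law $G$, and let $\epsilon\in\mathbb R^2$ be independent of $Z$ with density $f$. In the projected regression model we observe independent copies $W_1,\dots,W_n$ of $W=(\Theta,Z)$, where
$$BZ+\epsilon=R\,u_\Theta,\qquad R>0,$$
and $B$ is a nonzero $2\times k$ matrix.

The density $f$ absorbs both an intercept and a positive scale factor, so the parameter of interest is $B/\|B\|$. We normalise the true coefficient by $\|B\|=1$. Given $BZ=\mu$, the angle has density $p(\theta\mid\mu)=\mathcal Pf(\theta,\mu)$, where
$$\mathcal Ph(\theta,\mu)=\int_0^\infty h(ru_\theta-\mu)\,r\,dr .$$

We shall use three conditions.

* **(A1)** $f$ is positive and $C^2$, and $f$ and its partial derivatives of order at most two are $O(\|x\|^{-3})$.
* **(A2)** $Z$ is bounded and has a nonsingular covariance matrix.
* **(A3)** Either $z\mapsto Bz$ is one-to-one on a set of $G$-probability one, or $BZ$ has a Lebesgue density on $\mathbb R^2$.

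Condition (A1) allows finite normal mixtures and bivariate Cauchy errors. It implies that, for $\mu$ in a compact set, $p$ is bounded away from zero and infinity and has two bounded derivatives in $\mu$. Condition (A3) holds for almost every $B$ if $Z$ is discrete. It holds for every $B$ of full rank if $Z$ has a density or if $k\le2$.

For a unit vector $v$ we have
$$\mathrm E\{\operatorname{sgn}(v'u_\Theta)\mid Z=z\}=m_v(v'Bz),\qquad m_v(t)=\mathrm E\operatorname{sgn}(t+v'\epsilon).\tag{1}$$
The function $m_v$ is always nondecreasing. Under (A1) its derivative $m_v'(t)$ is positive and continuous in $(v,t)$.

If $BZ$ takes finitely many values $\mu_1,\dots,\mu_K$, then $f$ is not identifiable even when $B$ is known, as one expects from tomography. Indeed, let $D_i=(x+\mu_i)'\nabla$. Since $(D_i+c)(D_j+c-1)=(D_j+c)(D_i+c-1)$, the function
$$h=(D_1+2)(D_2+1)\cdots(D_K+3-K)\varphi,\qquad \varphi\in C_c^\infty(\mathbb R^2),$$
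is symmetric in the $\mu_i$. Along a ray from $-\mu_i$, $r(D_i+2)$ acts as $\partial_r(r^2\,\cdot)$, so $\mathcal Ph(\cdot,\mu_i)=0$ for every $i$. Thus $f$ and $f+\tau h$ give the same law of $W$ for small $\tau$.

Identification of $B$ will rest on the following familiar fact about parallel drawings. Write $\Delta=Z_1-Z_2$ and $Q(A)=\mathrm E\det(A\Delta,B\Delta)^2$.

**Lemma 1.** *If (A2) holds and $B$ has full rank, then $Q(A)=0$ only for $A\in\mathbb RB$.*

*Proof.* The case $k=1$ is immediate. Let $B$ have rank two and $Q(A)=0$. The determinant then vanishes at all differences of support points of $G$. Choose support points $z_1,z_2,z_3$ with non-collinear images. We have $A(z_i-z_j)=c_{ij}B(z_i-z_j)$, and summing around the triangle shows that the $c_{ij}$ have a common value $c$.

Put $A_0=A-cB$. For any support point $z$, $\det\{A_0(z-z_1),B(z-z_i)\}=0$ for $i=1,2,3$. The vectors $B(z-z_i)$ span the plane, so $A_0z=A_0z_1$. By (A2), $A_0=0$. ⋄

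## 3 Main result

### 3.1 Sign and Ceva equations

For a $2\times k$ matrix $A$, let $d_{ij}$ and $\phi_{ij}$ be the length and argument of $A(Z_i-Z_j)$, with $\arg 0=0$. Define
$$S_{ij}^A=\operatorname{sgn}\sin(\Theta_i-\phi_{ij})-\operatorname{sgn}\sin(\Theta_j-\phi_{ij}),$$
$$L_{ij}^A=\log\left|\frac{\sin(\Theta_i-\phi_{ij})}{\sin(\Theta_j-\phi_{ij})}\right|,\qquad C_{123}^A=L_{12}^A+L_{23}^A+L_{31}^A .$$
Unless another matrix is indicated, $d_{ij}$ and $\phi_{ij}$ refer to $A=B$.

**Proposition 1.** *For every bounded error density that is $O(\|x\|^{-3})$, both $S_{12}^B$ and $C_{123}^B$ have conditional mean zero given the covariates.*

*Proof.* Fix the covariates and put $v=v_{\phi_{ij}}$, so that $v'BZ_i=v'BZ_j$. The variables
$$R_l\sin(\Theta_l-\phi_{ij})=v'BZ_l+v'\epsilon_l,\qquad l=i,j,$$
therefore have the same law. Taking signs gives $\mathrm ES_{ij}^B=0$. The logarithms of their absolute values are integrable, as are the $\log R_l$, so $\mathrm EL_{ij}^B=\mathrm E\log R_j-\mathrm E\log R_i$. These differences add to zero around a triangle. ⋄

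If the three errors were all equal to $x$, the rays from $-BZ_i$ in the directions $\Theta_i$ would meet at $x$. Then $C_{123}^B=0$ would be the trigonometric form of Ceva's theorem. Since $C_{123}^B$ is additive in the angles, the identity survives in mean when the errors are independent.

For a bounded measurable function $w=(w_1,w_2)$ of $(Z_1,Z_2,Z_3)$, define the kernel
$$\psi_w^A=w_1\,d_{12}\,S_{12}^A+w_2\,d_{12}d_{23}d_{31}\,C_{123}^A,\tag{2}$$
with lengths computed from $A$. Its Hájek projection at the true coefficient is $g_w(\cdot)=\sum_{i=1}^3\mathrm E(\psi_w^B\mid W_i=\cdot\,)$.

**Definition 2.** Let $L_0^2$ be the space of square integrable functions $s(W)$ with $\mathrm E(s\mid Z)=0$. We denote by $\mathcal G$ the closure in $L_0^2$ of the functions $g_w$. We denote by $\mathcal T$ the closure of the functions $\mathcal Ph(\Theta,BZ)/p(\Theta\mid BZ)$, where $h\in C_c^\infty(\mathbb R^2)$ and $\int h=0$.

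The latter functions are the scores of the paths $f+\tau h$. They equal $\mathrm E\{h(\epsilon)/f(\epsilon)\mid W\}$, and the ratios $h/f$ are dense among the mean zero elements of $L^2(f)$. Hence $\mathcal T$ is the whole tangent space for $f$. Its orthogonal complement in $L_0^2$, the space of estimating functions, is
$$\mathcal T^\perp=\{g\in L_0^2:\mathrm E(g\mid\epsilon)=0\}.$$
Our aim is to show that $\mathcal T^\perp=\mathcal G$.

### 3.2 Two approximation lemmas

In this subsection we assume (A1), (A3) and $\|BZ\|\le b$. For $s\in L_0^2$ put $q(\theta,z)=s(\theta,z)p(\theta\mid Bz)$. This identifies $L_0^2$, with an equivalent norm, with the functions $q\in L^2(d\theta\otimes G)$ satisfying $\int q\,d\theta=0$. Define
$$\mathcal L_0q(\phi,z)=\int\log|\sin(\theta-\phi)|\,q(\theta,z)\,d\theta,\qquad \mathcal L_1q(\phi,z)=\int\operatorname{sgn}\sin(\theta-\phi)\,q(\theta,z)\,d\theta,$$
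and $\mathcal L=\mathcal L_0+\frac\pi2\mathcal L_1$. With $\kappa(y)=\log|y|+\frac\pi2\operatorname{sgn}y$, the kernel of $\mathcal L$ has the Fourier series
$$\kappa(\sin\theta)=-\log2-\sum_{m=2,4,\dots}\frac2m\cos m\theta+\sum_{m=1,3,\dots}\frac2m\sin m\theta .\tag{3}$$
So $\mathcal L$ multiplies the $m$th Fourier coefficient, $m\ne0$, by a number of modulus $2\pi/|m|$.

Let $\mathcal H$ be the Hilbert space of functions $H(\phi,z)$ such that $H$ and $\dot H=\partial_\phi H$ belong to $L^2(d\phi\otimes G)$. We take versions continuous in $\phi$. By (3), every $H\in\mathcal H$ has a unique representation $H=\mathcal Lq+a(z)$, and $q$ depends continuously on $H$.

Let $\mathcal H_0$ be the closed subspace on which $q/p\in\mathcal T$. Closed subspaces are weakly closed. Consequently, if a sequence in $\mathcal H_0$ is bounded in $\mathcal H$ and converges in $L^2(d\phi\otimes G)$, its limit lies in $\mathcal H_0$.

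To each $z$ we attach the sinusoid $t(\phi,z)=v_\phi'Bz$.

**Lemma 2.** *If $\Phi\in C^1(\mathbb T\times[-b,b])$, then $\Phi\{\phi,t(\phi,z)\}$ belongs to $\mathcal H_0$.*

*Proof.* The functions $\Phi$ with this property form a closed subspace $\mathcal F$ of $C^1(\mathbb T\times[-b,b])$.

Let $h$ be a real Schwartz function with integral zero, and put $q(\theta,z)=\mathcal Ph(\theta,Bz)$. Approximating $h$ in the norm $\sup(1+\|x\|)^3|h(x)|$ shows that $q/p\in\mathcal T$. Since $\kappa(ry)=\log r+\kappa(y)$ for $r>0$,
$$\mathcal Lq(\phi,z)=\Psi\{\phi,t(\phi,z)\}-\int\log\|x+Bz\|\,h(x)\,dx,\qquad \Psi(\phi,t)=\int\kappa(t+v_\phi'x)h(x)\,dx .$$
We have $\kappa(y)=\int_0^\infty(\cos\tau-\cos\tau y+\sin\tau y)\,d\tau/\tau$, and the partial integrals are bounded by a constant plus $2|\log|y||$. Writing $\hat h(\xi)=\int e^{\mathrm i\xi'x}h(x)\,dx$, dominated convergence gives
$$\Psi(\phi,t)=-\operatorname{Re}\left\{(1+\mathrm i)\int_0^\infty e^{\mathrm i\tau t}\,\hat h(\tau v_\phi)\,\frac{d\tau}\tau\right\}.$$

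We may choose $\hat h(\tau v_\phi)=\tau\chi(\tau)\zeta(\phi)$, with $\chi\in C_c^\infty(0,\infty)$ real and $\zeta$ smooth with $\zeta(\phi+\pi)=\overline{\zeta(\phi)}$. Then $\Psi\in\mathcal F$. Letting $\chi$ approach a point mass shows that $\operatorname{Re}\{(1+\mathrm i)e^{\mathrm i\tau t}\zeta(\phi)\}\in\mathcal F$ for all $\tau>0$. Differentiating $j$ times in $\tau$ and letting $\tau\downarrow0$, we obtain
$$t^j\operatorname{Re}\{(1+\mathrm i)\mathrm i^j\zeta(\phi)\}\in\mathcal F,\qquad j=0,1,\dots$$

Write $\zeta=\zeta_0+\mathrm i\zeta_1$. The only restrictions on these smooth real functions are $\zeta_0(\phi+\pi)=\zeta_0(\phi)$ and $\zeta_1(\phi+\pi)=-\zeta_1(\phi)$. The real part in the last display is $\pm\zeta_0\pm\zeta_1$, which is therefore an arbitrary smooth function of $\phi$. Products of such functions with powers of $t$ span a dense subspace of $C^1$. ⋄

The functions in Lemma 2 take equal values wherever two sinusoids cross. The next lemma shows that this property alone is enough. The difficulty is that $G$ may be singular, so we cannot smooth in $z$. Instead we interpolate between randomly sampled sinusoids.

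**Lemma 3.** *Let $H\in\mathcal H$. Suppose that, for $G\otimes G$-almost every pair with $Bz_1\ne Bz_2$,*
$$H(\phi,z_1)=H(\phi,z_2)\quad\text{whenever}\quad t(\phi,z_1)=t(\phi,z_2).\tag{4}$$
*Then $H\in\mathcal H_0$.*

*Proof.* Write $t_i=t(\phi,z_i)$ and $H_i=H(\phi,z_i)$. Note that $t_i-t_j=d_{ij}\sin(\phi_{ij}-\phi)$, and hence $|\dot t_i-\dot t_j|\le d_{ij}$.

*Step 1: removing exceptional pairs.* Consider the law of $(BZ,H(\cdot,Z))$ on $\mathbb R^2\times C(\mathbb T)$. The pairs of points with distinct first components that violate (4) form an open null set, so no pair of support points is among them. Thus there is a set $\mathcal Z$ of probability one such that (4) holds for all $z_1,z_2\in\mathcal Z$ with $Bz_1\ne Bz_2$.

We can shrink $\mathcal Z$ so that (4) also holds when $Bz_1=Bz_2$. This is trivial under the first alternative in (A3). Under the second, keep only those $z$ for which $Bz$ is a Lebesgue density point of the set where the density of $BZ$ is positive. Every open cone with vertex $Bz_1=Bz_2$ then contains some $Bz_3$ with $z_3\in\mathcal Z$. Comparing both points with such $z_3$ gives $H_1=H_2$ on a dense set of angles, and so everywhere.

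It follows that, for each $\phi$, $H(\phi,z)=\Lambda_\phi\{t(\phi,z)\}$ almost surely for a Borel function $\Lambda_\phi$. To see measurability, use Lusin's theorem to exhaust $\mathcal Z$ in measure by compact sets on which $H(\phi,\cdot)$ is continuous. The function $\Lambda_\phi$ is continuous on the image of each of them.

*Step 2: a three-point inequality.* Let $M_i=M(\phi,z_i)$ be the supremum of the averages of $|\dot H(\cdot,z_i)|$ over arcs containing $\phi$. By the Hardy–Littlewood inequality $M\in L^2(d\phi\otimes G)$, and $|\dot H|\le M$ almost everywhere.

Take points in $\mathcal Z$. If $d_{12}>0$, let $\delta\le\pi/2$ be the distance from $\phi$ to the nearest crossing of $t_1$ and $t_2$. Then $|H_1-H_2|\le\delta(M_1+M_2)$ by (4), while $|t_1-t_2|=d_{12}\sin\delta$. So in all cases
$$d_{12}|H_1-H_2|\le\tfrac\pi2|t_1-t_2|(M_1+M_2).\tag{5}$$
If $t_1\le t_0\le t_2$ and $d=\max(d_{01},d_{02})$, then
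$$d\,|H_1-H_2|\le\pi(t_2-t_1)(M_0+M_1+M_2).\tag{6}$$
Indeed, when $d_{12}\ge d/2$ this follows directly from (5). Otherwise both $d_{01}$ and $d_{02}$ are at least $d/2$, and we apply (5) to $H_1-H_0$ and $H_0-H_2$.

*Step 3: interpolation.* Fix $z_1,\dots,z_N\in\mathcal Z$. For each $\phi$, let $\Phi_N(\phi,\cdot)$ interpolate the points $(t_i,H_i)$ linearly, and be constant beyond the extreme knots. By (4), knots that merge carry values that merge. Hence $\Phi_N$ is well defined and continuous.

Away from finitely many crossing angles the order of the knots is locally constant, and $\Phi_N$ is a combination of the $H_i$ with locally Lipschitz coefficients. Between neighbouring knots, labelled $t_1<t<t_2$, and with $\lambda=(t-t_1)/(t_2-t_1)$,
$$\partial_t\Phi_N=\frac{H_2-H_1}{t_2-t_1},\qquad \partial_\phi\Phi_N=(1-\lambda)\dot H_1+\lambda\dot H_2-\{(1-\lambda)\dot t_1+\lambda\dot t_2\}\,\partial_t\Phi_N .\tag{7}$$
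By (5), the weak gradient of $\Phi_N$ is bounded by $c\sum_iM_i$, with $c$ depending on $z_1,\dots,z_N$. This bound is a square integrable function of $\phi$ alone.

Mollify $\Phi_N$ in $(\phi,t)$ and apply Lemma 2. We obtain a sequence in $\mathcal H_0$ that is bounded in $\mathcal H$ and converges uniformly to
$$H^N(\phi,z)=\Phi_N\{\phi,t(\phi,z)\}.$$
Therefore $H^N\in\mathcal H_0$.

Now let $z_0\in\mathcal Z$. If $Bz_0$ equals some $Bz_i$, then $H^N(\cdot,z_0)=H(\cdot,z_0)$. Otherwise $t_0$ is a knot for only finitely many $\phi$. When it lies between neighbours $t_1$ and $t_2$, (6) and (7) give
$$|\dot H^N(\phi,z_0)|\le M_1+M_2+\max(d_{01},d_{02})\,|\partial_t\Phi_N|\le5(M_0+M_1+M_2)\tag{8}$$
almost everywhere. Beyond the extreme knots the same bound holds with the missing neighbour omitted.

*Step 4: random knots.* Draw $Z_0,\dots,Z_N$ independently from $G$. We use the symmetry argument of Stone (1977). For almost every fixed $\phi$, ties $t_i=t_j$ occur almost surely only when $BZ_i=BZ_j$, and then $H_i=H_j$ and $M_i=M_j$.

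Let $\gamma(z)\ge0$ take equal values at tied points. Let $\gamma_i^-$ be its value at the left neighbour of $t_i$ among the $N+1$ points, with $\gamma_i^-=0$ if $t_i$ is tied or has no left neighbour. Distinct untied points have distinct left neighbours, so $\sum_i\gamma_i^-\le\sum_i\gamma(Z_i)$. By exchangeability, $\mathrm E\gamma_0^-\le\mathrm E\gamma(Z_0)$. The same holds on the right. Taking $\gamma=M(\phi,\cdot)^2$ and using (8),
$$\sup_N\mathrm E\int\dot H^N(\phi,Z_0)^2\,d\phi<\infty .$$

The same argument shows that the linear interpolant of any function $\Lambda(t)$, evaluated at $t_0$, has second moment at most $3\,\mathrm E\Lambda(t_0)^2$. For Lipschitz $\Lambda$ the interpolation error is at most a constant times $\min_{1\le i\le N}|t_i-t_0|$, which tends to zero in mean square. By density of Lipschitz functions, the error also tends to zero for $\Lambda_\phi$. Dominated convergence in $\phi$ yields
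$$\mathrm E\int\{H^N(\phi,Z_0)-H(\phi,Z_0)\}^2\,d\phi\to0 .$$

By Markov's inequality we can choose knots for each $N$ so that $H^N$ is bounded in $\mathcal H$ and converges to $H$ in $L^2$. Hence $H\in\mathcal H_0$. ⋄

### 3.3 Completeness and information

**Theorem 1.** *If (A1) and (A3) hold and $Z$ is bounded, then $\mathcal T^\perp=\mathcal G$.*

*Proof.* Given the covariates, the kernel is additive: $\psi_w^B=\sum_{i=1}^3\psi_i(\Theta_i)$. For $s\in L_0^2$ and $q=sp$, conditional independence gives
$$\mathrm E(g_ws)=\mathrm E\Big\{\psi_w^B\sum_{i=1}^3s(W_i)\Big\}=\mathrm E\sum_{i=1}^3\int\psi_i(\theta)\,q(\theta,Z_i)\,d\theta .\tag{9}$$
Apply Proposition 1 to $f+\tau h$ and to $f$, and subtract. This shows that (9) vanishes for $q=\mathcal Ph$, so $\mathcal T\perp\mathcal G$.

Conversely, let $s\perp\mathcal G$. Put $\gamma(Z_i,Z_j)=\mathcal L_0q(\phi_{ij},Z_i)-\mathcal L_0q(\phi_{ij},Z_j)$. This function is square integrable. It is antisymmetric because $\mathcal L_0q$ has period $\pi$. As $w$ in (9) is arbitrary, almost surely
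$$\mathcal L_1q(\phi_{12},Z_1)=\mathcal L_1q(\phi_{12},Z_2)\quad\text{if }d_{12}>0,\tag{10}$$
$$\gamma(Z_1,Z_2)+\gamma(Z_2,Z_3)+\gamma(Z_3,Z_1)=0\quad\text{if }d_{12}d_{23}d_{31}>0.\tag{11}$$

By (A3), $d_{ij}=0$ almost surely implies $Z_i=Z_j$, and then (11) holds by antisymmetry. Integrating (11) over $Z_3$ gives $\gamma(Z_1,Z_2)=a(Z_1)-a(Z_2)$, where $a(z)=\mathrm E\gamma(z,Z_3)$ is square integrable.

Together with (10), this shows that $H=\mathcal Lq-a$ takes the same value at $(\phi_{12},Z_1)$ and $(\phi_{12},Z_2)$. The same is true at $\phi_{12}+\pi$, since that shift preserves $\mathcal L_0q$ and changes the sign of $\mathcal L_1q$. Thus (4) holds. Lemma 3 gives $H\in\mathcal H_0$, that is, $s\in\mathcal T$. ⋄

So no comparison of four or more observations adds anything to pairs and triples. If (A3) fails, the theorem still applies with $BZ$ as covariate and the identity as coefficient. It then says that $\mathcal T$ consists of the functions of $(\Theta,BZ)$ in $L_0^2$ that are orthogonal to $\mathcal G$.

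Let $\ell=\nabla_\mu\log p(\Theta\mid BZ)\,Z'$ be the score for $B$, regarded as a vector in $\mathbb R^{2k}$. Let $\tilde\ell$ be its coordinatewise projection on $\mathcal G$, and put $I=\mathrm E(\tilde\ell\tilde\ell')$. Under the conditions of Theorem 1 these are the efficient score and the efficient information.

**Proposition 2.** *Under (A1) and (A2), the null space of $I$ is $\{A:Q(A)=0\}$. It equals $\mathbb RB$ if and only if $B$ has full rank.*

*Proof.* A matrix $A$ is in the null space exactly when $\mathrm E(g_w\langle A,\ell\rangle)=0$ for all $w$. By (9), this expectation is the derivative at $\tau=0$ of the mean of $\psi_w^B$ when the coefficient is $B+\tau A$.

If $Q(A)=0$, then $v_{\phi_{ij}}'(B+\tau A)(Z_i-Z_j)=0$ almost surely on $\{d_{ij}>0\}$. The proof of Proposition 1 shows that the mean is zero for every $\tau$.

Conversely, take $w_2=0$. By (1) the derivative is $\mathrm E\{w_1\,m_v'(v'BZ_1)\det(B\Delta,A\Delta)\}$, where $v=v_{\phi_{12}}$. For $w_1=\det(B\Delta,A\Delta)$ it is positive unless $Q(A)=0$.

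For full rank the last claim is Lemma 1. If $k\ge2$ and $B$ has rank one, then $Q$ vanishes on the $k$-dimensional space of matrices whose columns lie in the range of $B$. ⋄

## 4 Inference

### 4.1 Efficient estimation

Throughout this subsection we assume (A1), (A2) and that $B$ has full rank. We follow the principle that a spanning family of moment conditions gives efficiency (Newey, 2004), and use Le Cam's discretised one-step method (van der Vaart, 1998, Section 5.7).

We first need a starting value. Let $\mathcal A_n$ be a maximal $n^{-1/2}$-separated subset of the sphere $\|A\|=1$. Let $T_n(A)$ be the U-statistic with matrix kernel $d_{12}S_{12}^Av_{\phi_{12}}\Delta'$, all computed from $A$. Let $\hat\Omega$ be the sample covariance between $u_\Theta$ and $Z$. Define $\tilde B$ as a minimiser of $\|T_n(A)\|$ over those $A\in\mathcal A_n$ with $\langle A,\hat\Omega\rangle\ge0$.

**Lemma 4.** $\|\tilde B-B\|=O_P\{(\log n/n)^{1/2}\}$.

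*Proof.* By (1) and the mean value theorem,
$$T(A)=\mathrm ET_n(A)=\mathrm E\{\gamma\det(A\Delta,B\Delta)\,v_{\phi_{12}}\Delta'\},$$
where $\gamma$ lies between two positive constants. Hence $\|T(A)\|\lesssim\|A-B\|$ and $\langle T(A),A\rangle=0$. Put $\delta(A)=\min\|A\pm B\|$. By Lemma 1 and the boundedness of $\Delta$,
$$\delta(A)^2\lesssim Q(A)\lesssim\langle T(A),B\rangle\le\|T(A)\|\,\delta(A).$$
The exponential inequality for bounded U-statistics (Hoeffding, 1963) and a union bound give $\max_{\mathcal A_n}\|T_n-T\|=O_P\{(\log n/n)^{1/2}\}$.

Finally, $\hat\Omega$ converges to a matrix $\Omega$ with $2\langle B,\Omega\rangle=\mathrm E\{(u_{\Theta_1}-u_{\Theta_2})'B\Delta\}$. This expectation is unchanged if we take $\epsilon_2=\epsilon_1$. It is therefore positive, because $(x/\|x\|-y/\|y\|)'(x-y)>0$ unless $x$ and $y$ have the same direction.

With probability tending to one, the constraint thus admits the grid point nearest to $B$ and excludes a neighbourhood of $-B$. Comparing $\tilde B$ with that grid point proves the claim. ⋄

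The kernels have jumps and logarithmic singularities as functions of $A$. The factors $d_{ij}$ in (2) give the following control.

**Lemma 5.** *Uniformly over $\|A\|\le2$ and $|w_1|,|w_2|\le1$,*
$$\mathrm E(\psi_w^A-\psi_w^B)^2\lesssim\|A-B\|,\qquad \mathrm E\psi_w^A=-\mathrm E(g_w\langle A-B,\ell\rangle)+O(\|A-B\|^{3/2}).$$

*Proof.* Given the covariates, $\psi_w^A$ is a sum of eight terms $a(A)\,\varkappa\{\Theta_l-\phi_{ij}(A)\}$. Here $\varkappa$ is $\operatorname{sgn}\sin$ or $\log|\sin|$, $a$ is uniformly Lipschitz, and $|a(A)|\lesssim d_{ij}(A)$. By (3), shifting $\varkappa$ by an angle $\delta$ changes it by $O(|\delta|^{1/2})$ in $L^2$. The angle $\delta$ between $\phi_{ij}(A)$ and $\phi_{ij}(B)$ satisfies $d_{ij}(B)|\delta|\lesssim\|A-B\|$. Since $p$ is bounded, the first claim follows.

Write $\psi_w^A=\sum_i\psi_i^A(\Theta_i)$. Proposition 1, applied with coefficient $A$, gives
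$$\mathrm E\psi_w^A=\mathrm E\sum_i\int\psi_i^A(\theta)\{p(\theta\mid BZ_i)-p(\theta\mid AZ_i)\}\,d\theta .$$
Linearising $p$ costs $O(\|A-B\|^2)$. Replacing $\psi_i^A$ by $\psi_i^B$ then costs $O(\|A-B\|^{3/2})$, by the termwise bound just obtained. Equation (9) identifies the remaining term. ⋄

Enumerate the weights $(\varphi,0)$ and $(0,\varphi)$, where $\varphi$ is the sine or cosine of a rational linear form in $(z_1,z_2,z_3)$. Their span is dense in $L^2(G^3;\mathbb R^2)$, and $w\mapsto g_w$ is bounded on that space. So their projections span a dense subspace of $\mathcal G$.

Let $J=\lceil\log n\rceil$, and let $\psi^A$ be the vector of the first $J$ kernels, symmetrised in their three arguments. Let $U_n(A)$ be its average over all triples of observations, and $U_{n,i}(A)$ its average over the triples containing $i$. With $e_1,\dots,e_{2k}$ the standard basis, define
$$\hat De_l=\sqrt n\,\{U_n(\tilde B+n^{-1/2}e_l)-U_n(\tilde B)\},\qquad \hat\Sigma=\frac9n\sum_{i=1}^nU_{n,i}(\tilde B)U_{n,i}(\tilde B)',$$
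and $\hat\Gamma=\hat D'(\hat\Sigma+J^{-1}\mathrm{Id})^{-1}$. Writing $P_A$ for the orthogonal projection on $\mathbb RA$, our estimator is
$$\hat B=\check B/\|\check B\|,\qquad \check B=\tilde B-(\hat\Gamma\hat D+P_{\tilde B})^{-1}\hat\Gamma\,U_n(\tilde B).\tag{12}$$
We set $\hat B=\tilde B$ if (12) is undefined.

**Theorem 2.** *Suppose that (A1) and (A2) hold and $B$ has full rank. With $I^+$ the Moore–Penrose inverse of $I$,*
$$\sqrt n(\hat B-B)=\frac1{\sqrt n}\sum_{i=1}^nI^+\tilde\ell(W_i)+o_P(1)\ \rightsquigarrow\ \mathrm N(0,I^+).$$
*If (A3) also holds, $\hat B$ is regular and efficient. That is, the limit law of every regular estimator of $B/\|B\|$ is the convolution of $\mathrm N(0,I^+)$ with another law, whether or not $G$ is known.*

*Proof.* We write $\tilde O_P(n^{-c})$ for $O_P(n^{-c})$ times a power of $\log n$. Let $g$ be the vector of the first $J$ projections, and put
$$D=-\mathrm E(g\ell'),\qquad \Sigma=\mathrm E(gg'),\qquad \Gamma=D'(\Sigma+J^{-1}\mathrm{Id})^{-1}.$$
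These matrices and both ridge inverses have norms bounded by powers of $\log n$.

The variance of a U-statistic of order three is at most $3/n$ times the second moment of its kernel. For deterministic $A$ with $\|A-B\|\le2n^{-1/2}\log n$, Lemma 5 therefore gives
$$U_n(A)=U_n(B)+D(A-B)+\tilde O_P(n^{-3/4}).$$
It also gives $\mathrm E\|3U_{n,i}(A)-g(W_i)\|^2\lesssim J(\|A-B\|+n^{-1})$.

By Lemma 4, with probability tending to one, $\tilde B$ and the points $\tilde B+n^{-1/2}e_l$ lie in a deterministic set of $O(\log^{2k}n)$ such matrices. Markov's inequality and a union bound make the estimates uniform over that set. The coordinates of $g$ have uniformly bounded fourth moments, so $n^{-1}\sum_ig(W_i)g(W_i)'=\Sigma+\tilde O_P(n^{-1/2})$. We conclude that $\hat D-D$, $\hat\Sigma-\Sigma$ and $\hat\Gamma-\Gamma$ are $\tilde O_P(n^{-1/4})$, and that
$$r_n=U_n(\tilde B)-U_n(B)-\hat D(\tilde B-B)=\tilde O_P(n^{-3/4}).$$

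Since $\mathrm E(g\tilde\ell')=-D$, the $l$th coordinate of $-\Gamma g$ is $a'g$, where $a$ minimises $\mathrm E(\tilde\ell_l-a'g)^2+\|a\|^2/J$. The minimum tends to zero because $\tilde\ell_l\in\mathcal G$. Hence $-\Gamma g\to\tilde\ell$ in $L^2$ and $\Gamma D\to I$. Thus $\hat\Gamma\hat D+P_{\tilde B}\to I+P_B$ in probability, and the limit is invertible by Proposition 2.

The Hoeffding decomposition gives $U_n(B)=n^{-1}\sum_ig(W_i)+\tilde O_P(n^{-1})$, so
$$-\sqrt n\,\hat\Gamma U_n(B)=n^{-1/2}\sum_i\tilde\ell(W_i)+o_P(1).$$
Now rearrange (12) as
$$\check B-B=(\hat\Gamma\hat D+P_{\tilde B})^{-1}\{P_{\tilde B}(\tilde B-B)-\hat\Gamma U_n(B)-\hat\Gamma r_n\}.$$
Both $\|P_{\tilde B}(\tilde B-B)\|=\|\tilde B-B\|^2/2$ and $\hat\Gamma r_n$ are $o_P(n^{-1/2})$. Also $(I+P_B)^{-1}\tilde\ell=I^+\tilde\ell$, which is orthogonal to $B$. The expansion follows for $\check B$, and normalisation does not change it.

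The paths $\{(B+\tau A)/\|B+\tau A\|,\ f+\tau h\}$, with $A\perp B$, are differentiable in quadratic mean by (A1) and (A2). Scores for $G$ are orthogonal to $L_0^2$. Under (A3), Theorem 1 therefore identifies $I^+\tilde\ell$ as the efficient influence function. The last assertions are the convolution theorem and the characterisation of efficient estimators by this expansion (van der Vaart, 1998, Theorem 25.20 and Lemmas 25.23 and 25.25). ⋄

### 4.2 Posterior inference

We return to the prior that motivated the problem. Let $f_0$ be a bivariate normal density with identity covariance, and partition the plane by its marginal dyadic quantiles. Each cell divides its mass among its four children at level $m$ by an independent Dirichlet vector with all parameters equal to $\alpha\rho(m)$.

If $Y_m(x)$ is the branching probability of the level $m$ cell containing $x$, the tree of depth $m$ has density $f_m=f_0\prod_{j\le m}4Y_j$. We assume $\sum_m1/\rho(m)<\infty$, which covers the choice $\rho(m)=m^{1.1}$ of Nieto-Barajas and Núñez-Antonio (2019). Then $f_m(x)$ is an $L^2$-bounded martingale, and its limit $f(x)$ is the density of the infinite tree.

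**Proposition 3.** *Let the true pair $(B^*,f^*)$ satisfy (A1) and (A2), where $B^*$ has full rank and norm one and $f^*$ has finite second moments. Give $f$ the infinite tree prior and, independently, give $B$ a positive Lebesgue density. Then for every $\eta>0$ the posterior probability of $\big\|B/\|B\|-B^*\big\|\ge\eta$ tends to zero almost surely.*

*Proof.* By Schwartz's theorem (Ghosal and van der Vaart, 2017, Theorem 6.16), it suffices to find positive prior mass in every Kullback–Leibler neighbourhood and exponentially consistent tests. The posterior does not involve $G$, so we may regard $G$ as known.

For the prior mass we adapt the argument of Lavine (1994). The divergence between the laws of $W$ is at most that between the unprojected laws, namely
$$\mathcal K(B,f)=\iint f^*(x)\log\frac{f^*(x)}{f\{x+(B^*-B)z\}}\,dx\,G(dz).$$
The digamma function lies between $\log a-1/a$ and $\log a$ at $a>0$, so $\mathrm E(-\log4Y_j)\le1/\{\alpha\rho(j)\}$. Apply Fatou's lemma to $y-1-\log y$, with $y=f_j/f_m$ and $j\to\infty$. This gives
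$$\mathrm E\{\mathcal K(B,f)\mid B,f_m\}\le\mathcal K(B,f_m)+\sum_{j>m}\frac1{\alpha\rho(j)} .$$

Let $f_m^*$ be the tree density of depth $m$ with the same cell probabilities as $f^*$. Since $\mathrm{KL}(f^*,f_0)<\infty$, martingale convergence gives $\mathcal K(B^*,f_m^*)\to0$. By dominated convergence, $\mathcal K(B,f_m)$ is continuous in $B$ and the branching probabilities at $(B^*,f_m^*)$. So for large $m$ the right side above is arbitrarily small with positive prior probability. Markov's inequality gives the required mass.

For the tests, let $A\ne B^*$ have norm one. There are support points $z_1,z_2$ and a unit vector $v$ with
$$v'B^*(z_1-z_2)>0>v'A(z_1-z_2).$$
This is clear for $A=-B^*$ and follows from Lemma 1 otherwise. The inequalities persist on neighbourhoods $N_1$, $N_2$ and $N$ of $z_1$, $z_2$ and $A$. By (1), the bounded statistic
$$\operatorname{sgn}(v'u_\Theta)\left\{\frac{1(Z\in N_1)}{G(N_1)}-\frac{1(Z\in N_2)}{G(N_2)}\right\}$$
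has positive mean under the truth. Its mean is nonpositive whenever $B/\|B\|\in N$, whatever $f$ is. Hoeffding's inequality gives an exponentially consistent test, and finitely many sets $N$ cover the alternative. ⋄

## 5 Examples

### 5.1 Finitely many groups

Suppose that (A1) holds and $Z$ takes $K\ge2$ values with distinct images $\mu_1,\dots,\mu_K$. For each line $l$ through at least two of these points, let $n_l$ be the number it contains, and put $r=\sum_l(n_l-1)$.

**Proposition 4.** *The space of estimating functions has dimension $2r-K+1$. If no three of the $\mu_i$ are collinear, this is $(K-1)^2$.*

*Proof.* Let $\mathcal M\subset\mathcal H$ be the subspace defined by (4). Each line imposes $n_l-1$ equalities at each of its two directions. Different lines through a point have different directions, so they involve different point evaluations. The $2r$ conditions are therefore independent.

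Lemma 3 and the proof of Theorem 1 show that $\mathcal H_0$ is the sum of $\mathcal M$ and the $K$-dimensional space of functions $a(z)$. These two spaces meet in the constants. So $\mathcal H_0$, and with it $\mathcal T$, has codimension $2r-(K-1)$. With no three points collinear, $r=K(K-1)/2$. ⋄

A one-way layout has $2K-3$ free coefficients, which leaves $(K-2)^2$ overidentifying restrictions in general position. For three groups, such as the three species studied by Nieto-Barajas and Núñez-Antonio (2019), there are three sign equations and one Ceva equation for three parameters.

### 5.2 A single covariate

Let $k=1$ and $B=u_\omega$, assume (A1) and (A2), and put $\sigma=\operatorname{sgn}\sin(\Theta-\omega)$. The Ceva term in (2) vanishes, and $d_{12}S_{12}^B=(Z_1-Z_2)(\sigma_1-\sigma_2)$. Since $\sigma$ is independent of $Z$, every element of $\mathcal G$ has the form $a(Z)(\sigma-\mathrm E\sigma)$ with $\mathrm Ea(Z)=0$. The choice $w_1=1/2$ gives $a(Z)=Z-\mathrm EZ$.

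Let $f_\perp$ be the density of $v_\omega'\epsilon$, and let $\ell_\omega$ be the score for $\omega$. By (1), $\mathrm E(\sigma\ell_\omega\mid Z)=2f_\perp(0)Z$. The efficient score is therefore proportional to $(Z-\mathrm EZ)(\sigma-\mathrm E\sigma)$, and the efficient information is
$$I_\omega=\frac{f_\perp(0)^2\,\mathrm{Var}(Z)}{\mathrm P(v_\omega'\epsilon>0)\,\mathrm P(v_\omega'\epsilon<0)} .$$
Thus the efficient score uses only the side of the axis $\omega$ on which each angle falls. For standard normal errors, $I_\omega=(2/\pi)\mathrm{Var}(Z)$.

This example also shows that boundedness of $Z$ cannot simply be dropped from Theorem 1. Let $\omega=0$, let $Z$ be standard Cauchy, and put
$$g=1(\sin\Theta>0)\operatorname{Re}\left\{e^{\mathrm i\cot\Theta}\,\frac{Z-\mathrm i}{Z+\mathrm i}\right\}.$$
Closing the contour in the upper half-plane gives
$$\mathrm E(g\mid\epsilon=x)=1(x_2>0)\operatorname{Re}\int\frac{e^{\mathrm i(x_1+z)/x_2}}{\pi(z+\mathrm i)^2}\,dz=0 .$$
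So $g-\mathrm E(g\mid Z)$ is an estimating function, and it is not a function of $(\sigma,Z)$.

## 6 Concluding remarks

When the error law of a projected regression is left free, a full rank coefficient matrix can still be estimated up to scale at the parametric rate. For bounded covariates, the sign and Ceva equations determine the best possible variance, and (12) attains it.

For the Pólya tree posterior we have proved consistency only, and only for the infinite tree. We make no claim about its rate or the coverage of its credible sets. The matrix $I^+$ is the benchmark against which both can be judged.

For directions in higher dimensions, any two coordinates of the response follow a circular model of the kind studied here, so Proposition 1 still supplies estimating equations. Our completeness proof is specific to the circle.
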